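# Computational Complexity of Probabilistic Disambiguation under a Fixed Tree-Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Sima'an (1996) proved that computing the Most Probable Parse (MPP) and the Most Probable Sentence (MPS) is NP-hard when the grammar is part of the input. We show that these problems are hard under one fixed grammar, which is the Data Oriented Parsing grammar of one fixed treebank. We also determine how well they can be approximated. Under every fixed grammar the MPP has a fully polynomial approximation scheme. The MPS of a word-graph of size $N$ with sentences of length at most $n$ can be approximated within a factor $2^{\varepsilon n\log\log n/\log n}$ in time $N^{O(1/\varepsilon)}$. Under the Exponential Time Hypothesis this factor requires time $N^{\Omega(1/\varepsilon)}$, even for a fixed Stochastic Context-Free Grammar. The threshold for polynomial-time approximation is therefore $2^{\Theta(n\log\log n/\log n)}$.

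## 1 Motivation

Data Oriented Parsing (DOP) (Bod, 1992) builds analyses from fragments of a treebank, and the probability of an analysis is a sum over its derivations. Bod (1995) raised the problem of maximizing this sum. Sima'an (1996) proved NP-hardness for the Most Probable Parse of a sentence (**MPP**), the Most Probable Parse of a word-graph (**MPPWG**), and the Most Probable Sentence of a word-graph (**MPS**). The last result holds also for Stochastic Context-Free Grammars (SCFGs).

His reduction builds a new grammar for every formula, with selected elementary-trees and tuned probabilities. A parser, however, keeps its grammar while the input varies. In DOP that grammar contains *all* fragments of a treebank, with their relative frequencies. Moreover, a nearly optimal answer would usually do. This paper determines the complexity of the three problems under these conditions.

Later work has strengthened the 1996 result in several ways. The most probable string problem is NP-hard already for finite-state models (Goodman, 1998; Casacuberta and de la Higuera, 2000), and it is hard to approximate (Lyngsø and Pedersen, 2002). Related problems in Bayesian networks of size $s$ are hard to approximate within $2^{s^{1-\delta}}$ (Park and Darwiche, 2004; de Campos, 2011). In these results the model is part of the input. For fixed hidden Markov models, exact decoding of labelings and footprints is NP-hard (Brejová et al., 2007; Nánási et al., 2012). Closest to our lower bounds, Kimelfeld and Ré (2014) exclude factors of the form $2^{n^{1-\delta}}$ for the most probable output of a fixed transducer, applied to a Markov sequence given in the input. On the positive side, de Campos (2011) gives a fully polynomial approximation scheme for networks with bounded treewidth and boundedly many states per variable. Thus the finite-state gap constructions cannot simply be carried out with a fixed hidden Markov model.

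We construct one treebank whose DOP grammar makes all three problems NP-complete. Under approximation the problems then separate. The two parse problems have a fully polynomial scheme, by an adaptation of de Campos's method. For the MPS we prove matching upper and lower bounds, on both the approximation factor and the running time. The main step is a fixed context-free grammar whose parses carry out a randomized consistency test with polynomially small error on a sentence of only linear length.

Section 2 gives the definitions and the known results that we use. Section 3 states and proves the theorems, and section 4 discusses them.

## 2 Preliminaries

### 2.1 Stochastic Tree-Substitution Grammars and DOP

A **weighted tree-substitution grammar** has a start symbol $S$ and a finite set of elementary-trees with positive rational weights. Internal nodes carry non-terminals. Leaves carry terminals or non-terminals, and the latter leaves are called **open**. A derivation starts from $S$ and substitutes elementary-trees at the left-most open leaf until none remains. Its weight is the product of the weights used. The weight of a parse or a sentence is the sum of the weights of its derivations. We write $|t|$ for the number of internal nodes of a tree $t$.

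The grammar is **stochastic** (an STSG) if the weights sum to 1 for each root label. We then write $P$ for weight. An SCFG is an STSG whose elementary-trees have depth one. We assume that grammars have no empty-string leaves and no cycles of unary productions. Under a fixed grammar, a parse of $n$ words then has $O(n)$ nodes.

Replacing each elementary-tree by the production from its root to its frontier, and adding the weights of equal productions, turns an STSG into an SCFG with the same sentence probabilities. Removing unary productions and binarizing gives a weighted grammar in Chomsky normal form (CNF), again with the same sentence weights.

A **fragment** of a tree consists of a non-empty connected set of internal nodes together with all their children. A **treebank** is a finite multiset of trees with root $S$ and no open leaves. Its **DOP grammar** (the model known as DOP1) has all their fragments as elementary-trees. The probability of a fragment is its number of occurrences, divided by the number of occurrences of all fragments with the same root label.

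### 2.2 The disambiguation problems

A **word-graph** is an acyclic finite automaton with terminals on its edges and no weights. Its size is $N$, and its longest sentence has length $n$. A **product word-graph** has the form $Q_1\times\cdots\times Q_n$ for sets of terminals $Q_i$. This is the form used in (Sima'an, 1996).

MPP, MPPWG and MPS ask for a parse of a sentence, a parse of any sentence of a word-graph, and a sentence of a word-graph, respectively, of maximum probability. Their decision versions ask whether the maximum reaches a given rational threshold. An algorithm **approximates within $\rho$** if its answer has at least $1/\rho$ times the maximum probability. Logarithms have base 2, and
$$\psi(n)=\frac{n\log\log n}{\log n}.$$
Only large $n$ matters, since under a fixed grammar instances with bounded $n$ can be solved by enumeration.

### 2.3 The 3SAT and Partition problems

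Partition asks whether positive integers $a_1,\dots,a_m$, written in binary, admit signs with $\sum\pm a_i=0$. Both Partition and 3SAT are NP-complete (Garey and Johnson, 1979). Our clauses have exactly three literals, with repetitions allowed.

We use the Exponential Time Hypothesis (**ETH**) in the following form, which is equivalent to the usual one by the Sparsification Lemma (Impagliazzo et al., 2001):

> There is $c_0>0$ such that no deterministic algorithm decides 3SAT instances with $m$ clauses in time $O(2^{c_0m})$.

In section 3.4 only, we also use the quasi-linear PCP theorem (Dinur, 2007):

> There are $\zeta>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $m(\log m)^{O(1)}$ clauses with the following properties. A satisfiable formula has a satisfiable image. If the formula is unsatisfiable, every assignment falsifies at least a fraction $\zeta$ of the clauses of the image.

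## 3 Complexity of MPPWG, MPS and MPP under a fixed grammar

**Theorem 1.** *There is a treebank whose DOP grammar $G_*$ has the following properties.*

*(a) The decision problems MPP, MPPWG and MPS under $G_*$ are NP-complete, even on product word-graphs.*

*(b) Assume ETH. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, no algorithm approximates MPS under $G_*$ within $2^{\varepsilon\psi(n)}$ in time $O(N^{c/\varepsilon})$. In particular, no polynomial-time algorithm approximates it within $2^{o(\psi(n))}$.*

*(c) On product word-graphs, approximating MPS under $G_*$ within $2^{n^{1-\delta}}$ is NP-hard for every $0<\delta<1$. There is a constant $b$ such that ETH also excludes the factor $2^{n/(\log n\,(\log\log n)^b)}$ in polynomial time on these word-graphs.*

*The statements about MPS also hold under one fixed SCFG.*

**Theorem 2.** *Fix any STSG.*

*(a) For each $0<\varepsilon\le1$, MPS can be approximated within $2^{\varepsilon\psi(n)}$ in time $N^{O(1/\varepsilon)}$.*

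*(b) MPP and MPPWG can be approximated within $1+\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*

Sections 3.1–3.5 prove Theorem 1. Its last sentence follows by turning $G_*$ into an SCFG as in section 2.1. Sections 3.6 and 3.7 prove Theorem 2. Auxiliary notation is local to each construction.

### 3.1 From a weighted grammar to a treebank

Call a weighted grammar **closed** if every fragment of an elementary-tree is an elementary-tree, and $S$ occurs only at roots. The following lemma lets us choose the weights of a closed grammar freely.

**Lemma 1.** *Let $W$ be a closed weighted grammar and let $\#$ be a new terminal. There are a treebank and rationals $\kappa,\lambda>0$ such that its DOP grammar gives every parse $t$ without $\#$ the probability*
$$P(t)=\kappa\,\lambda^{|t|}\,W(t),$$
*where $W(t)$ is the weight of $t$ under $W$.*

*Proof.* Complete each elementary-tree $f$ to a tree $\hat f$ as follows. Give every open leaf the single child $\#$. If the root is $A\ne S$, put the production $S\to\#\,A$ on top. The fragments of $\hat f$ without $\#$ are exactly the fragments of $f$.

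Let $o(g,f)$ be the number of occurrences of $g$ as a fragment of $f$. Consider the equations
$$\sum_f o(g,f)\,\mu_f=\lambda^{|g|}\,w_g ,$$
one for each elementary-tree $g$, where $w_g$ is its weight. We have $o(g,g)=1$, and for $f\neq g$ we have $o(g,f)=0$ unless $|f|>|g|$. Downward induction on $|g|$ therefore gives a solution with
$$\mu_g=\lambda^{|g|}\bigl(w_g+O(\lambda)\bigr)\qquad(\lambda\to0).$$

For $A\ne S$, let $z_A$ be the sum over $f$ of $\mu_f$ times the number of fragment occurrences in $\hat f$ with root $A$. Then $z_A=O(\lambda)$. Fix a rational $\lambda>0$ so small that all $\mu_f>0$ and all $z_A<1$. Let $Z$ be a common denominator of the $\mu_f$.

The treebank contains $Z\mu_f$ copies of each $\hat f$. For each $A\ne S$ it also contains $Z(1-z_A)$ copies of the tree with productions $S\to\#\,A$ and $A\to\#$. This tree has one fragment with root $A$ and no fragment without $\#$.

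Each $A\ne S$ is now the root of exactly $Z$ fragment occurrences. By closedness, the fragments without $\#$ are the elementary-trees $g$ of $W$, and $g$ occurs $Z\lambda^{|g|}w_g$ times. Its probability is thus $\lambda^{|g|}w_g$, times a constant $\kappa$ if its root is $S$. A derivation of $t$ uses one elementary-tree with root $S$, and its elementary-trees partition the internal nodes of $t$. Summing over derivations proves the formula. ∎

Sections 3.2 and 3.3 define closed grammars $W_1$ and $W_2$. They share no sentence, and no non-terminal other than $S$. **The grammar $G_*$ is obtained by applying Lemma 1 to their union.** It has no unary productions between non-terminals.

All three decision problems are in NP. One guesses a parse or a sentence of size $O(n)$ and evaluates it by dynamic programming.

### 3.2 Partition to MPP and MPPWG

A closed grammar cannot give weight zero to unwanted fragments. We therefore encode the arithmetic in strictly positive matrices, and then compensate exactly for the extra fragments.

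**Deriving the weights:** Let $\Gamma=\{0,1,+,-\}$. Define $3\times3$ matrices $A_\gamma$ by their action on row vectors:
$$(x,y,s)A_\beta=(x,\,2y+\beta x,\,s)\quad(\beta=0,1),\qquad (x,y,s)A_\pm=(x,\,0,\,s\pm y).$$
A matrix subscripted by a word denotes the corresponding product. Let $s(u)$ be the last coordinate of $(1,0,0)A_u$. If $u$ is a list of binary numerals, each followed by a sign, then $s(u)$ is their signed sum. For example, $s(1{+}10{+}11{-})=0$.

Put $C_\gamma=A_\gamma\otimes A_\gamma$. Then $s(u)^2=e\,C_u\,e'$ for a fixed row vector $e$ and column vector $e'$ of dimension 9.

We make the matrices positive by the device of Turakainen (1969). Let $\mathbf 1$ be the all-ones column of dimension 10. Let $X$ be a rational $10\times9$ matrix whose columns are a basis of $\mathbf 1^\perp$, and let $Y=(X^TX)^{-1}X^T$. Then $YX=I$, $Y\mathbf 1=0$ and $\mathbf 1^TX=0$. Fix a rational $\eta>0$ so small that
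$$T_\gamma=\tfrac1{10}\mathbf 1\mathbf 1^T+\eta XC_\gamma Y,\qquad \iota=\tfrac1{10}\mathbf 1^T+\eta\, eY,\qquad \varphi=\mathbf 1-\eta Xe'$$
have only positive entries. All mixed terms in their products vanish, so
$$\iota\,T_u\,\varphi=1-\eta^{|u|+2}s(u)^2. \tag{1}$$

Let $F$ be the $10\times10$ matrix with entry $\nu$ above the diagonal and 0 elsewhere. Fix a rational $\nu>0$ so small that every $(I-F)T_\gamma$ has only positive entries.

**The grammar $W_1$:** The non-terminals are $S$ and the pairs $(\gamma,i)$ with $\gamma\in\Gamma$ and $1\le i\le10$. The terminals are $@$, $0$, $1$ and $?$. Write $\bar\gamma=\gamma$ for a bit and $\bar\gamma={?}$ for a sign. Trees are built from the productions
$$S\to @\,(\gamma,1),\quad (\gamma,i)\to\bar\gamma\,(\gamma,i+1)\ \ (i<10),\quad (\gamma,10)\to\bar\gamma\,(\gamma',1),\quad(\gamma,10)\to\bar\gamma .$$
Each non-empty $u\in\Gamma^*$ determines a parse $t_u$, which has one *run* $(\gamma,1),\dots,(\gamma,10)$ for each letter $\gamma$ of $u$. The elementary-trees are the following pieces of such parses.

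| Root | Extends to | Weight |
|---|---|---|
| $S$ | an open leaf $(\gamma,j)$ in the first run | $\iota_j$ |
| $(\gamma,i)$ | an open leaf $(\gamma,j)$ in the same run, $j>i$ | $\nu$ |
| $(\gamma,i)$ | an open leaf $(\gamma',j)$ in the next run | $((I-F)T_\gamma)_{ij}$ |
| $(\gamma,i)$ | the end of the parse, in the same run | $((I-F)T_\gamma\varphi)_i$ |

This grammar is closed. Every derivation of $t_u$ makes at least one substitution in each run. Summing over the elementary-trees between the first and the last substitution in a run gives the matrix $I+F+F^2+\cdots=(I-F)^{-1}$. This cancels the factor $I-F$ of the next elementary-tree. Hence $W_1(t_u)=\iota T_u\varphi$.

**Reduction:** Given $a_1,\dots,a_m$, write their binary numerals, each followed by $?$. Repeat every symbol ten times and put $@$ in front. Let $n$ be the length of this sentence, and take the threshold $\kappa\lambda^n$. Both are computed in polynomial time.

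**The reduction preserves answers:** The parses of the sentence are the trees $t_u$, one for each choice of signs, and each has $n$ internal nodes. By Lemma 1 and (1),
$$P(t_u)=\kappa\lambda^n\bigl(1-\eta^{|u|+2}s(u)^2\bigr).$$
This reaches the threshold exactly when $s(u)=0$. A sentence is a product word-graph, so Theorem 1(a) follows for MPP and MPPWG.

### 3.3 A grammar that counts pairs of paths

A **layered graph** has disjoint vertex sets $V_0,\dots,V_d$, and each edge leads from some $V_{i-1}$ to $V_i$. Parallel edges are allowed. A **full path** leads from $V_0$ to $V_d$.

Consider two layered graphs with the same $d$. The edges of the **data graph** $H$ are labeled by non-empty words over $\{0,1\}$, and those of the **control graph** $K$ by non-empty words over $\{0,1,*\}$. Two labels *match* if they have equal length and agree wherever the control label is not $*$. Let $\langle H,K\rangle$ be the number of pairs of full paths, one in each graph, whose labels match edge by edge.

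One fixed grammar computes $\langle H,K\rangle$. It follows edges by matching mirrored vertex names, in the spirit of Sudborough (1975).

**Encoding:** Give the vertices of a graph distinct non-empty binary names of logarithmic length. An edge from $u$ to $v$ with label $z$ has the **record**
$$/\;u^R:z:v\;/$$
where $u^R$ is the reversal of $u$. If $u\in V_0$, replace "$u^R:$" by $\triangleright$. If $v\in V_d$, replace "$:v$" by $\triangleleft$. The string $\mathrm{enc}(H)$ lists the records layer by layer. It is over the alphabet $\Delta=\{0,1,*,/,:,\triangleright,\triangleleft\}$. The **block** of $H$ and $K$ is
$$\mathrm{enc}(H)\ \diamond\ \mathrm{enc}(K)^R\ !$$
where $\diamond$ and $!$ are two further terminals. An edge costs the length of its label plus a logarithmic overhead.

**The grammar $W_2$:** Give weight 1 to each of the following productions, where $a\in\{0,1\}$.
$$
\begin{aligned}
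&S\to Q, \qquad Q\to B,\qquad Q\to B\,Q,\qquad B\to U\triangleright M\triangleright U\ !\\
&M\to a\,M\,a,\qquad M\to a\,M\,{*},\qquad M\to{:}\,J\,{:}\ M\ {:}\,J\,{:}\,,\qquad M\to\triangleleft\, U\diamond U\,\triangleleft\\
&J\to a\,J\,a,\qquad J\to /\,U\,/
\end{aligned}
$$
The symbol $U$ generates each string of $\Delta^*$ in exactly one way, by right-linear productions of weight 1. Let $\mathrm{amb}(w)$ be the number of parses of $w$.

Remove the empty production of $U$ and convert to weighted CNF, preserving sentence weights. The result is $W_2$. It is closed, since its elementary-trees have depth one and $S$ is on no right-hand side. A CNF parse of $w$ has $2|w|-1$ internal nodes. So under $G_*$ a sentence over this alphabet has probability
$$P(w)=\kappa\lambda^{2|w|-1}\,\mathrm{amb}(w). \tag{2}$$
In each word-graph below all sentences have the same length, so it suffices to compare their numbers of parses.

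**Lemma 2.** *If $w$ is the concatenation of the blocks of $(H_1,K_1),\dots,(H_R,K_R)$, then $\mathrm{amb}(w)=\prod_i\langle H_i,K_i\rangle$.*

*Proof.* The symbols $!$ force each $B$ to span one block. Within a block, the chain of $M$-nodes moves inward from both ends and finishes around the unique $\diamond$. It thus reads both $\mathrm{enc}(H)$ and $\mathrm{enc}(K)$ in their original order.

The production for $B$ chooses a $\triangleright$ on each side, that is, a first edge in each graph. The first two productions for $M$ read matching label symbols. The other two apply only when both labels have been used up.

The string ${:}\,J\,{:}$ generates, unambiguously, the strings $:v\,/\,y\,/\,v^R:$ with $v\in\{0,1\}^*$ and $y\in\Delta^*$. This set is closed under reversal, so it acts in the same way on both sides. After a label, $v$ is forced to be the name of the target of the current edge. The pattern $/\,v^R:$ occurs exactly at the beginnings of the records with source $v$, and all these records come later. Hence the third production for $M$ chooses a next edge in each graph, with one way to make each choice.

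The last production for $M$ applies exactly when both edges end in the last layer, and it completes the parse uniquely. So the parses of the block are in bijection with the matching pairs of full paths. ∎

### 3.4 3SAT to MPS on product word-graphs

**Reduction:** Take a formula with $m$ clauses, and give its clauses and variables binary names of a common length $O(\log m)$.

The data graph has three layers of one vertex each. For each clause there is an edge from the first layer to the second, labeled by the name of the clause and three *free bits*. For each variable there is an edge from the second layer to the third, labeled by the name of the variable and one free bit.

The control graph consists of disjoint paths of two edges. There is one for each clause $C$, each triple $\beta\in\{0,1\}^3$ of values for its variable occurrences that makes $C$ true, and each $j\in\{1,2,3\}$. The first label is the name of $C$ followed by $\beta$. The second is the name of the $j$th variable of $C$ followed by $\beta_j$.

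As the free bits vary, the blocks form a product word-graph of length $\ell=O(m\log m)$. We concatenate $R$ copies of it, amplifying the gap by repetition as in (Park and Darwiche, 2004). Thus $n=R\ell$.

**The reduction preserves answers:** The number $\langle H,K\rangle$ counts the pairs $(C,j)$ such that the free bits of $C$ make $C$ true and the $j$th of them equals the free bit of its variable.

**Yes.** A satisfying assignment gives a sentence with $(3m)^R$ parses.

**No.** In any block, a clause falsified by the free bits of the variables contributes at most 2. Every sentence therefore has at most $(3m-1)^R$ parses.

Taking $R=1$ and using (2) completes the proof of Theorem 1(a).

In general the ratio between the two cases is at least $2^{R/(3m)}$. For $R=(3m\ell)^{\lceil1/\delta\rceil}$ we have $R/(3m)>(R\ell)^{1-\delta}$, and the reduction is still polynomial. Counting the parses of the sentence returned by a $2^{n^{1-\delta}}$-approximation would decide satisfiability. This proves the first claim of Theorem 1(c).

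For the second claim, start from a formula with $m$ clauses and apply Dinur's map first. Then $\ell\le m(\log m)^a$ for a constant $a$ and large $m$, and the ratio is at least $(1-\zeta/3)^{-R}\ge2^{\zeta R/3}$. Take $R=2^{\lceil m/\log m\rceil}$. Since $\log n\ge m/\log m$,
$$\frac{n}{\log n\,(\log\log n)^{a+2}}=O\!\left(\frac{R}{\log m}\right)=o(R).$$
A polynomial-time approximation with $b=a+2$ would thus decide 3SAT in time $2^{O(m/\log m)}$, contrary to ETH. This proves Theorem 1(c).

### 3.5 3SAT to MPS with the optimal gap

For Theorem 1(b) we need a block of length $O(m)$ whose number of parses drops by a factor $m^{\Omega(1)}$ when the formula is unsatisfiable. The word-graph will supply correctly encoded partial assignments, and the parses will test whether they agree. This division of work comes from distributed PCPs (Abboud et al., 2017; Karthik et al., 2018). The difficulty here is that the grammar is fixed, so the test itself must fit into the $O(m)$ symbols.

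Fix an integer $k\ge2$, and let the number $m$ of clauses be sufficiently large in terms of $k$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $k$.

**Proposals and slots:** Divide the clauses into $k$ groups of at most $\lceil m/k\rceil$ clauses. A **proposal** gives a bit to every variable *occurrence* so that every clause is true. It consists of independent choices for the groups, at most $7^{\lceil m/k\rceil}$ for each. A **link** is a pair of consecutive occurrences of the same variable. The formula is satisfiable exactly when some proposal gives equal bits to the two ends of every link. We may assume that there is at least one link.

Classify the at most $3m$ links by the groups of their first and second ends. Cut each of the at most $k^2$ classes into as few **bundles** as possible, each with at most $\ell=\lceil m/k^2\rceil$ links. Number the bundles $0,\dots,E-1$. Then
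$$E\le 3m/\ell+k^2\le4k^2 .$$
Each bundle has two **slots**, for the bits at the first ends and at the second ends of its links. Both list the links in the same order and are padded with zeros to length $\ell$. The content of a slot depends on the choice for only one group. For a slot $\alpha$, let $e_\alpha$ be the number of its bundle, and let $\sigma_\alpha$ be $+1$ for a first slot and $-1$ for a second slot.

**Encoding the slots:** Let $p$ be the least prime for which $L=\lfloor\sqrt p\rfloor$ and $D=Lp^{10}$ satisfy $D\ge8\ell$. By Bertrand's postulate, $D=\Theta(\ell)$ and so $L=\Theta(\ell^{1/21})$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $\exp(-D/8)\le2^{-\ell}$ of $\{0,1\}^D$. Greedy selection therefore finds, in time $2^{O(\ell)}$, a code with $2^\ell$ words of length $D$ at mutual distance greater than $D/4$. Encode every slot with this code, and view the codeword of slot $\alpha$ as an array
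$$z_\alpha:\{0,\dots,L-1\}\times\mathbb F_p^{10}\to\{0,1\}.$$

**The test:** A **seed** is a tuple $(x,r,s,t)$ with $x\in\mathbb F_p^{10}$ and $r,s,t\in\mathbb F_p$. There are $p^{13}$ seeds. Put
$$g=g(r,s)=s\,(1,r,\dots,r^9).$$
These directions are a form of the powering construction of small-bias sets (Alon et al., 1992). The seed **accepts** if
$$\Phi=\sum_\alpha\sum_{j=0}^{L-1}\sigma_\alpha\,t^{\,e_\alpha L+j}\,z_\alpha(j,\,x+jg)$$
is zero in $\mathbb F_p$.

**Lemma 3.** *If the two slots of every bundle agree, all seeds accept. Otherwise at most a fraction $\theta=(160+E)/L$ of the seeds accept.*

*Proof.* In the first case the terms cancel in pairs.

Otherwise, fix a bundle whose slots differ. Let $f_j:\mathbb F_p^{10}\to\{0,1\}$ indicate the points $y$ at which its two codewords differ in position $(j,y)$. For a uniformly random seed put
$$Y=\frac1L\sum_{j=0}^{L-1}f_j(x+jg).$$
Each $x+jg$ is uniform, so $\mathbb E\,Y\ge1/4$.

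Let $\omega$ be a primitive complex $p$th root of unity, and write $f_j(y)=\sum_\xi\hat f_j(\xi)\,\omega^{\xi\cdot y}$. For $i\ne j$, averaging over $x$ gives
$$\mathrm{Cov}\bigl(f_i(x+ig),f_j(x+jg)\bigr)=\sum_{\xi\ne0}\hat f_i(\xi)\,\overline{\hat f_j(\xi)}\;\mathbb E_{r,s}\,\omega^{(i-j)\,\xi\cdot g}.$$
Since $i-j\ne0$ in $\mathbb F_p$, the average over $s$ is 1 if $\xi\cdot(1,r,\dots,r^9)=0$, and 0 otherwise. For $\xi\neq0$ this equation has at most nine solutions $r$. By Cauchy–Schwarz and Parseval, the covariance is at most $9/p$ in absolute value. Hence $\mathrm{Var}\,Y\le1/L+9/p\le10/L$, and Chebyshev's inequality gives $\Pr[Y=0]\le160/L$.

Now fix $x,r,s$ with $Y>0$, and view $\Phi$ as a polynomial in $t$. Its degree is less than $EL$. The coefficient of $t^{eL+j}$ is the difference of the two codewords of bundle $e$ at $(j,x+jg)$, so some coefficient is $\pm1$. Therefore $\Phi$ vanishes for at most a fraction $EL/p\le E/L$ of the values $t$. ∎

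**Reduction:** The seeds are too many to list in a string of length $O(m)$. We split each seed between the two graphs, so that it is represented by a *pair* of vertices. Write $x=(x',x'')$ and $g=(g',g'')$ according to $\mathbb F_p^{10}=\mathbb F_p^7\times\mathbb F_p^3$.

Order the slots so that those depending on the same group are consecutive. Order the **steps** $(\alpha,j)$, $0\le j<L$, lexicographically. Both graphs have a layer of *reading edges* for each step, and a layer of *moving edges* between consecutive steps.

1. Each vertex layer of the data graph $H$ is a copy of $\mathbb F_p^7$.

2. Each vertex layer of the control graph $K$ is a copy of the set of $p^7$ tuples $(x'',r,s,t,a)$, where $a\in\mathbb F_p$ is an accumulator. In the first and last layers we keep only the tuples with $a=0$, and edges incident to the others are omitted.

3. At step $(\alpha,j)$, the graph $H$ has a reading edge from each $y$ to the next copy of $y$. Its label lists the $p^3$ bits $z_\alpha(j,(y,v))$, $v\in\mathbb F_p^3$, in a fixed order.

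4. At the same step, $K$ has for each tuple and each $\beta\in\{0,1\}$ a reading edge
$$(x'',r,s,t,a)\longrightarrow(x'',r,s,t,\ a+\sigma_\alpha t^{\,e_\alpha L+j}\beta).$$
Its label has length $p^3$, with $\beta$ in position $x''+jg''(r,s)$ and $*$ elsewhere.

5. Between $(\alpha,j)$ and the next step $(\alpha',j')$, the graph $H$ has a moving edge from $y$ to $y+(j'-j)\,g'(r,s)$ for every $y,r,s$. Its label is a binary name of $(r,s)$, of length $O(\log p)$. The graph $K$ has a moving edge from each tuple to its next copy, labeled by the name of that tuple's $(r,s)$.

A pair of initial vertices, $x'$ and $(x'',r,s,t,0)$, is the same thing as a seed. Given this pair, the requirement that labels match determines both paths. At step $(\alpha,j)$ the data path is at $x'+jg'$, so the control path must take the edge with $\beta=z_\alpha(j,x+jg)$. Its accumulator adds up $\Phi$, and it can enter the last layer exactly when $\Phi=0$. Thus
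$$\langle H,K\rangle=\text{the number of accepting seeds}. \tag{3}$$

The proposal affects only the labels of the reading edges of $H$, and it does not affect their lengths. The labels that depend on different groups lie in disjoint stretches of the block. Build a word-graph for the block with one parallel path through each stretch for each choice of its group, and a single path elsewhere. Its sentences are exactly the blocks of the proposals. Finally, concatenate $R=2^{\lceil m/k\rceil}$ copies of this word-graph.

**Size of the reduction:** Each graph has fewer than $4EL$ edge layers, and vertex names have length $O(\log p)$. The records of one layer have the following total length:

- $p^7\cdot O(p^3)$ for a reading layer of $H$;
- $p^9\cdot O(\log p)$ for a moving layer of $H$;
- at most $2p^7\cdot O(p^3)$ for any layer of $K$.

A block therefore has length $O(ELp^{10})=O(k^2\ell)$. This is at most $c_1m$ for an absolute constant $c_1$. For large $m$ it follows that
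$$N=O\bigl(R\cdot7^{\lceil m/k\rceil}\,m\bigr)\le2^{4m/k},\qquad n\le c_1mR,\qquad m/k\le\log n\le m .$$
In particular,
$$\psi(n)\le c_1\,k\,R\log m. \tag{4}$$
Building the word-graph takes time $2^{O(m/k)}$, and so does counting the parses of one of its sentences.

**The reduction preserves answers:** Combine (3) with Lemmas 2 and 3.

**Yes.** If the formula is satisfiable, some sentence has $p^{13R}$ parses.

**No.** Otherwise every proposal has a bundle whose slots differ. Every sentence then has at most $\theta^Rp^{13R}$ parses.

Since $E\le4k^2$ and $L=\Theta((m/k^2)^{1/21})$, we have $\theta\le m^{-1/22}$ for large $m$.

Now let $\varepsilon\le1/(46c_1)$ and choose $k=\lfloor1/(23c_1\varepsilon)\rfloor$. Then $k\geq2$ and $\varepsilon k\ge1/(46c_1)$. By (4),
$$2^{\varepsilon\psi(n)}\le m^{R/23}<\theta^{-R}.$$
So a $2^{\varepsilon\psi(n)}$-approximation returns a sentence with more than $\theta^Rp^{13R}$ parses exactly when the formula is satisfiable. If it runs in time $O(N^{c/\varepsilon})$, then 3SAT is decided in time
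$$O\bigl(2^{184\,c\,c_1m}\bigr)+2^{O(m/k)}.$$
For $c=c_0/(184c_1)$ and all sufficiently small $\varepsilon$, this contradicts ETH. Theorem 1(b) follows, and the proof of Theorem 1 is complete. ∎

### 3.6 Approximating the MPS

The algorithm sums over derivations inside pieces of logarithmic size and maximizes over the ways to combine pieces. Sima'an (1996, section 4) suggests summing inside elementary-trees and then taking a best derivation, as a modification of the model. With larger pieces, this idea gives a guarantee for the original model.

**Algorithm:** Convert the grammar to weighted CNF, with non-terminals $V$ and terminals $\Sigma$. Let $k$ be even, with $2\le k\le n$. A **macro-rule** is a production $A\to\alpha$, where $\alpha\in(V\cup\Sigma)^*$ has length between 1 and $k$ and is not a single non-terminal. Its weight is the total weight of the partial CNF parses with root $A$ and frontier $\alpha$. There are $2^{O(k)}$ macro-rules, and the inside algorithm computes their weights.

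Binarize the macro-rules and run the Viterbi algorithm on the word-graph. This finds a macro-derivation of maximum weight $\mu$ whose sentence lies in the word-graph. Return that sentence. The time is $2^{O(k)}N^{O(1)}$, with exact rational arithmetic.

**The returned sentence has probability at least $\mu$:** Expand each macro-rule of a macro-derivation into one of the partial parses that it represents. Different expansions give different CNF parses. Indeed, a non-terminal node of a CNF parse is determined by its span, so the pieces can be recovered from the parse. The weight of a macro-derivation is thus the total weight of a set of parses of its sentence.

**No sentence is much more probable:** Take any CNF parse of a sentence $w$ with $|w|\le n$. While the tree has more than $k$ leaves, choose a lowest node with more than $k/2$ leaves below it. It has at most $k$ leaves below it. Cut off this piece, leaving the node as an open leaf. Each cut removes at least $k/2$ leaves. So every parse of $w$ is an expansion of a macro-derivation with at most $r=\lfloor2n/k\rfloor+1$ rules.

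Such a macro-derivation is determined by inserting into $w$ a labeled opening bracket and a closing bracket for each rule. Padding with a dummy symbol to exactly $2r$ insertions shows that their number is at most
$$\Lambda=\binom{n+2r}{2r}(|V|+2)^{2r}=2^{O(n\log k/k)},$$
where we used $2n/k\le r\le3n/k$. Hence $P(w)\le\Lambda\mu$ for every sentence $w$ of the word-graph.

Take $k=2\lceil C\varepsilon^{-1}\log n\rceil$, with $C$ a sufficiently large constant depending on the grammar. For large $n$ we have $k\le n$ and $\log k\le2\log\log n$. Then $\Lambda\le2^{\varepsilon\psi(n)}$, and the time is $N^{O(1/\varepsilon)}$. This proves Theorem 2(a).

### 3.7 Approximating MPP and MPPWG

It suffices to treat MPPWG, with $\varepsilon\le1$. We round vectors of probabilities, as de Campos (2011) does for Bayesian networks.

Call a subtree of an elementary-tree, consisting of an internal node and all its descendants, a **part**. For a tree $t$ without open leaves, define a vector $I_t$ indexed by non-terminals and parts:

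- $I_t(A)$ is the total probability of the derivations of $t$ from $A$.
- $I_t(q)$ is zero unless the part $q$ matches the top of $t$. In that case it is the product, over the open leaves of $q$, of the probabilities of the corresponding subtrees of $t$.

The dimension $d$ of this vector depends only on the grammar.

Fix the production at the root of $t$. Each $I_t(q)$ is then identically zero or a product of one coordinate from the vector of each non-terminal child. Each $I_t(A)$ is a non-negative combination of the $I_t(q)$. So $I_t$ is a multilinear function of the children's vectors, with non-negative coefficients.

Let $h=O(n)$ bound the number of internal nodes of a tree with at most $n$ words. Non-zero coordinates lie between $2^{-O(n)}$ and 1. Put $\eta=1/\lceil2h/\varepsilon\rceil$. Two vectors lie in the same **cell** if they have the same zero coordinates and the same value of $\lfloor\log_{1+\eta}(\cdot)\rfloor$ in every other coordinate. There are $O(n^2/\varepsilon)^d$ cells.

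Remove the useless vertices of the word-graph. Process the chart items $(u,v,A)$, for vertices $u,v$ and non-terminals $A$, bottom-up. This is possible because the word-graph and the unary productions are acyclic. For each item, form all trees obtainable by one production from word-graph edges and from trees retained for earlier items. Retain one tree per cell. The time is polynomial in $N$ and $1/\varepsilon$.

For every tree $t$ of an item, some retained tree $t'$ of that item satisfies
$$I_{t'}\ge(1+\eta)^{-|t|}\,I_t$$
in every coordinate. This follows by induction on $|t|$. By multilinearity, replacing the children by retained trees loses at most a factor $(1+\eta)^{|t|-1}$. Passing to the representative of the resulting cell loses at most one more factor $1+\eta$.

Since $(1+\eta)^h\le1+\varepsilon$, the best retained complete parse is the required approximation. This completes the proof of Theorem 2. ∎

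## 4 Conclusion and discussion

The hardness found by Sima'an persists when the grammar is fixed, contains all fragments of a treebank, and uses their relative frequencies. For the MPS on word-graphs, ETH places the polynomial-time approximation threshold at $2^{\Theta(n\log\log n/\log n)}$. The algorithm of section 3.6 also has the optimal exponent of running time, up to a constant factor.

Approximation separates problems that have the same exact complexity. A subtree of a parse affects its surroundings through a bounded number of probabilities, and these can be rounded. A stretch of a sentence affects its surroundings through all the constituents that may cross its borders. In section 3.5 the two end points of a constituent jointly hold a seed, which lets a block of length $O(m)$ produce a gap of $m^{\Omega(1)}$. In section 3.6, fixing the end points of pieces of length $k$ costs $k^{O(1)}$ per piece. This is why the same factor $\log\log n$ appears in both bounds.

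Two limitations remain. The matching lower bound uses general word-graphs; on product word-graphs our bounds on the logarithm of the factor differ by a power of $\log\log n$. Also, the treebank of Theorem 1 is large and artificial, so the theorem does not say that any particular linguistic treebank is hard. It does show that a better worst-case guarantee must use properties of the treebank beyond its being fixed.
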